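\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\range}{\operatorname{range}}
\newcommand{\fm}{f_{\max}}
\newcommand{\gm}{g_{\max}}

\title{A Single Potential for ScaledSGD\\ in Ill-Conditioned Online Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online matrix completion, a $d\times d$ matrix of rank $r$ is learned from a
stream of randomly sampled entries. Zhang, Chiu and Zhang showed that a
preconditioned stochastic gradient method, ScaledSGD, solves this problem locally
at a linear rate that does not depend on the condition number. Their proof controls
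the loss and each of the $d$ leverage scores by a separate supermartingale. We give
a short, self-contained proof that follows one scalar: the loss plus a quadratic
penalty on excess leverage. The algorithm never evaluates this penalty, yet it
contracts a high power of the sum in expectation, and the theorem then follows from
Markov's inequality at a stopping time. We recover the full statement with an
explicit absolute constant. The same argument allows a larger step-size and gives a
failure probability that does not grow with the number of iterations.
\end{abstract}

\section{Introduction}

Matrix completion is the task of filling in a low-rank matrix $M$ from a small
sample of its entries. We consider the positive semidefinite case $M=ZZ^T$ with
$Z\in\R^{d\times r}$, where the entries arrive one by one. Stochastic gradient
descent (SGD) keeps a factor $X\in\R^{d\times r}$ and responds to the entry $M_{ij}$
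by correcting the two rows $x_i$ and $x_j$. Each step is cheap, but the number of
steps grows with the condition number $\kappa$ of $M$.

Zhang, Chiu and Zhang~\cite{zcz} removed this dependence by preconditioning with
$P=(X^TX)^{-1}$. Up to the scaling of the step-size $\alpha$, their method ScaledSGD
performs, for $i\ne j$,
\[
x_{i,+}=x_i-\alpha\,(x_i^Tx_j-M_{ij})\,Px_j,\qquad
x_{j,+}=x_j-\alpha\,(x_i^Tx_j-M_{ij})\,Px_i .
\]
Their main theorem gives local linear convergence at a rate free of $\kappa$. The hard
part is to show that the iterates stay \emph{incoherent}, meaning that no row acquires
a large leverage score. For this they bound the Hessian of the leverage score and
compare local norms at nearby points. They then build $d+1$ supermartingales, estimate
the increments and variances of each, apply the Azuma--Bernstein inequality, and take a
union bound over rows and iterations. The decrease of the loss rests on two further
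lemmas from~\cite{precgd}.

\paragraph{Contributions}
We prove the same theorem with one potential function $\Phi$, the sum of the loss and a
penalty on excess leverage. Three observations make the proof short.
\begin{enumerate}
\item A step multiplies $X$ on the left by a matrix close to the identity. This gives
an exact identity for the new projector onto $\range(X)$, which bounds all $d$ leverage
scores at once. No Hessian or local norm is needed.
\item The ranges of $X$ and $Z$ make angles of at most $30^\circ$. This one fact gives
the expected decrease of both the loss and the penalty.
\item The noise in both terms is controlled by the loss, and hence by $\Phi$. So each
step changes $\Phi$ by a small \emph{relative} amount, and a high power of $\Phi$ still
contracts. No union bound is needed.
\end{enumerate}
Beyond elementary linear algebra and probability, we use only Weyl's inequality for
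eigenvalues.

\paragraph{Related work}
The closest work is~\cite{zcz}, whose proof adapts the analysis of plain SGD by Jin,
Kakade and Netrapalli~\cite{jkn}. We know of no other proof of its main theorem. From
\cite{zcz} we keep the use of leverage scores, the insight that they have a restoring
drift independent of $\kappa$, and the bounds (\ref{eq:size}) on the size of one sample.
Everything we use is proved again here. A scaled stochastic method was proposed earlier
by Mishra and Sepulchre~\cite{ms}. The full-batch methods ScaledGD~\cite{tmc} and
PrecGD~\cite{precgd} use the same preconditioner, and the drift inequality in
Lemma~\ref{lem:f} is a form of the gradient dominance known from that line of work.

Penalties on heavy rows are a classical device, used by Keshavan, Montanari and
Oh~\cite{kmo}, Sun and Luo~\cite{sl}, and Ge, Lee and Ma~\cite{glm}. Ours is modelled on
theirs. In those papers the penalty is part of the objective being optimized, whereas
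here it appears only in the analysis. Ma, Wang, Chi and Chen~\cite{mwcc} showed by a
different route, leave-one-out sequences, that unpenalized full-batch gradient descent
stays incoherent.

Our remaining tools are standard. The angle bound is an easy case of the Davis--Kahan
$\sin\theta$ theorem~\cite{dk}. The moment estimate is the usual exponential-moment
calculation of drift analysis~\cite{hajek}, applied to $\log\Phi$. The final stopping
argument is the proof of Ville's inequality~\cite{ville}; see~\cite{cswy,ldbdm} for
related stopping arguments for SGD.

\section{Background: Linear convergence of ScaledSGD}

Let $Z\in\R^{d\times r}$ have rank $r$, and put $M=ZZ^T$ and
$\kappa=\lambda_1(M)/\lambda_r(M)$. For $X\in\R^{d\times r}$ of rank $r$, the loss and
the leverage scores are
\[
f(X)=\|XX^T-M\|_F^2,\qquad g_k(X)=e_k^TX(X^TX)^{-1}X^Te_k\quad(1\le k\le d).
\]
The coherence of the ground truth is $\mu=\frac dr\max_kg_k(Z)\ge1$. Each iteration
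draws a fresh pair $(i,j)$ uniformly from $[d]\times[d]$, forms the stochastic gradient
\[
SG(X)=2d^2\,(XX^T-M)_{ij}\,(e_ie_j^T+e_je_i^T)\,X,
\]
and, for a step-size $\alpha>0$, moves to
\begin{equation}
X_{t+1}=X_t-\alpha\,SG(X_t)(X_t^TX_t)^{-1}.\tag{ScaledSGD}\label{alg}
\end{equation}
The result we set out to prove is the following.

\begin{thm}[{Zhang, Chiu and Zhang~\cite[Theorem 2]{zcz}}]\label{thm:zcz}
There is a constant $c>0$ with the following property. Let $\sigma_{\max}(Z)=1$ and
$0<\rho<1/2$, and put
\[
\fm=\Big(\frac\rho\kappa\Big)^2,\qquad \gm=\frac{16}{(1-2\rho)^2}\cdot\frac{\mu r}d .
\]
Suppose that $f(X_0)\le\frac12\fm$, that $\max_kg_k(X_0)\le\frac12\gm$, and that
$\alpha<c\,[(\gm+\rho)\,d^2\log d]^{-1}$. Then, with probability at least $1-T/d^{10}$,
the iterates of \ref{alg} satisfy
\[
f(X_t)\le(1-\alpha/2)^t\fm,\qquad\max_kg_k(X_t)\le\gm\qquad\text{for all }t\le T.
\]
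\end{thm}

The two conclusions depend on each other. Small leverage scores keep the sampling noise
low enough for the loss to fall, and a small loss keeps the leverage scores from being
pushed up. This suggests treating them as one quantity.

\section{Proposed potential and main result}

Write $[x]_+=\max\{x,0\}$ and $b=\sqrt{\gm/2}$. Define the \emph{excess leverage} $h$
and the \emph{potential} $\Phi$ by
\begin{equation}
h(X)=\sum_{k=1}^d\Big[\sqrt{g_k(X)}-b\Big]_+^2,\qquad
\Phi(X)=\frac{f(X)}{\fm}+\frac{16\,h(X)}{\gm}.\label{eq:phi}
\end{equation}
The hypotheses on $X_0$ say that $h(X_0)=0$ and $\Phi(X_0)\le\frac12$. Conversely, since
$\sqrt{g_k}\le b+\sqrt h$ and $\frac1{\sqrt2}+\frac14<1$,
\begin{equation}
\Phi(X)\le\theta\le1\quad\Longrightarrow\quad
f(X)\le\theta\fm\quad\text{and}\quad\max_kg_k(X)\le\gm.\label{eq:level}
\end{equation}
Both conclusions therefore follow once $\Phi(X_t)$ is shown to decay geometrically.

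\begin{thm}[Main]\label{thm:main}
Let $\sigma_{\max}(Z)=1$, $0<\rho\le1/2$ and $\fm=(\rho/\kappa)^2$, and take any
$\gm\ge3\mu r/d$. Suppose that $f(X_0)\le\frac12\fm$ and
$\max_kg_k(X_0)\le\frac12\gm$. Let $m\ge1$ be real, and let
\begin{equation}
0<\alpha\le\frac1{512\,mK},\qquad\text{where }K=(\gm+16\rho^2)\,d^2.\label{eq:step}
\end{equation}
Then, with probability at least $1-2^{-m}$, all iterates of \ref{alg} have rank $r$ and
satisfy
\[
f(X_t)\le(1-\alpha)^t\fm,\qquad\max_kg_k(X_t)\le\gm\qquad\text{for all }t\ge0.
\]
\end{thm}

Theorem~\ref{thm:main} contains Theorem~\ref{thm:zcz} with $c=10^{-5}$. Indeed, the value
of $\gm$ there exceeds $3\mu r/d$. The claim is vacuous for $d=1$, and for $d\ge2$ we take
$m=10\log_2d$, so that $2^{-m}=d^{-10}$. As $16\rho^2\le8\rho$, we have
$512\,mK\le10^5(\gm+\rho)\,d^2\log d$, which gives (\ref{eq:step}).

The new statement is also stronger in three ways. The failure probability has no factor
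$T$. The bound $\gm$ need not blow up as $\rho\to1/2$. Finally, the step-size involves
$\rho^2$ in place of $\rho$. When $\gm=O(\mu r/d)$, the largest allowed step reaches
$f\le\epsilon\fm$ in $O(\mu rd\log d\,\log(1/\epsilon))$ iterations for radii
$\rho=O(\sqrt{\mu r/d})$, whereas Theorem~\ref{thm:zcz} gives this count for
$\rho=O(\mu r/d)$.

\section{Key ideas for the proof}\label{sec:ideas}

We first remove $\kappa$ from the problem. Multiplying $Z$ and $X_0$ by $\sqrt\kappa$
multiplies every iterate by $\sqrt\kappa$ and the loss by $\kappa^2$, and it leaves the
leverage scores unchanged. So we may replace the normalization $\sigma_{\max}(Z)=1$ by
\[
\lambda_r(M)=1,\qquad\fm=\rho^2 .
\]
The largest eigenvalue of $M$ plays no further role.

Now consider one step $X\mapsto X_+$. \emph{In the three lemmas below, the parameters
$\rho,\gm,m,\alpha$ are as in Theorem~\ref{thm:main}, the matrix $X$ has rank $r$ and
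satisfies $\Phi(X)\le1$, and $\E$ is the mean over the sample $(i,j)$.} Let $\Pi$ be the
orthogonal projector onto $\range(X)$, so that $g_k(X)=\|\Pi e_k\|^2$, and let
$\Pi^\perp=I-\Pi$. With $\dagger$ denoting the pseudoinverse, put
\begin{gather*}
W=XX^T,\qquad E=W-M,\qquad S=2\alpha d^2E_{ij}(e_ie_j^T+e_je_i^T),\\
B=W^\dagger S,\qquad s=\|\Pi S\|_F .
\end{gather*}
Since $X(X^TX)^{-1}=W^\dagger X$, the step is a left multiplication:
\begin{equation}
X_+=(I-B)^TX,\qquad\text{and}\qquad\E S=4\alpha E.\label{eq:mult}
\end{equation}
The scalar $s$ measures the size of the step. The loss $f(X)=\|E\|_F^2$ is a squared
norm, and the step changes $E$ by a term of order $s$ that points inward on average, plus
a remainder of order $s^2$.

\begin{lem}[Function descent]\label{lem:f}
There are random matrices $L_f,N_f$ with $\|L_f\|_F\le2s$ and $\|N_f\|_F\le8s^2$ such that
\[
f(X_+)=\|E-L_f+N_f\|_F^2,\qquad\E\inner E{L_f}\ge2\alpha f(X).
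\]
\end{lem}

The excess leverage is a squared norm as well. Let $R$ hold the part of each column of
$\Pi$ that sticks out of the ball of radius $b$:
\[
Re_k=w_k\,\Pi e_k,\qquad w_k=\big[1-b/\|\Pi e_k\|\big]_+
\quad(\text{with }w_k=0\text{ if }\Pi e_k=0).
\]
Then $h(X)=\|R\|_F^2$, and every column of $\Pi-R$ has length at most $b$. The central
point of the proof is that $h$ obeys the same estimate as $f$. In particular, summing over
all $d$ rows costs no factor of $d$.

\begin{lem}[Coherence descent]\label{lem:h}
The matrix $X_+$ has rank $r$, and there are random matrices $L_h,N_h$ with
$\|L_h\|_F\le2s$ and $\|N_h\|_F\le8s^2$ such that
\[
h(X_+)\le\|R-L_h+N_h\|_F^2,\qquad\E\inner R{L_h}\ge2\alpha h(X).
\]
\end{lem}

On its own, $h$ need not contract, because noise can move it away from zero. But $s^2$ is
at most a small multiple of $f(X)$, so the decrease of the loss pays for the noise in both
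lemmas. There is enough room to take an $m$-th power.

\begin{lem}[Potential descent]\label{lem:phi}
We have $\E\big[\Phi(X_+)^m\big]\le(1-\alpha)^m\,\Phi(X)^m$.
\end{lem}

Hence $[\Phi(X_t)/(1-\alpha)^t]^m$ is a nonnegative supermartingale until it first exceeds
$1$. It starts at or below $2^{-m}$, so the chance that it ever exceeds $1$ is at most
$2^{-m}$. By (\ref{eq:level}), this is Theorem~\ref{thm:main}. Complete proofs are in
Appendix~\ref{app}.

\section{Conclusions}

Near the ground truth, ScaledSGD is a stochastic descent method for a penalized loss that
it never computes. This one fact gives both its $\kappa$-free linear rate and the
incoherence of its iterates, for all time. Like the original theorem, our result is local,
and it concerns the squared loss with noiseless, uniformly sampled entries and known rank.
It does not cover the random initializations and pairwise losses used in the experiments
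of~\cite{zcz}.

\appendix
\section{Proof of the theoretical results}\label{app}

We keep the normalization, notation and assumptions of Section~\ref{sec:ideas}, and write
$f,h,\Phi$ for the values at $X$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm,
$\inner AC=\operatorname{tr}(A^TC)$, and $\Pi_Z$ is the orthogonal projector onto
$\range(Z)$.

\subsection{Preliminaries}

By (\ref{eq:level}), we have $\|E\|\le\sqrt f\le\frac12$ and $\|\Pi e_k\|^2\le\gm$ for all
$k$. Also $\|\Pi_Ze_k\|^2\le\mu r/d\le\gm/3$. Weyl's inequality gives
$\lambda_r(W)\ge1-\|E\|\ge\frac12$. Since $B=W^\dagger\Pi S$ and $\Pi^\perp W=0$,
\begin{equation}
\|B\|_F\le2s,\qquad\Pi^\perp E=-\Pi^\perp M,\qquad E\Pi^\perp=-M\Pi^\perp.\label{eq:basic}
\end{equation}

\paragraph{Angles.}
We claim that
\begin{equation}
\|\Pi y\|^2\ge\tfrac34\|y\|^2\ \text{ for }y\in\range(Z),\qquad
\|\Pi_Zu\|^2\ge\tfrac34\|u\|^2\ \text{ for }u\in\range(X).\label{eq:angle}
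\end{equation}
The first inequality holds because
$\Pi^\perp y=\Pi^\perp MM^\dagger y=-\Pi^\perp EM^\dagger y$ has length at most
$\frac12\|y\|$. If $Q_X,Q_Z\in\R^{d\times r}$ are orthonormal bases of the two ranges, it
says that all singular values of the square matrix $Q_X^TQ_Z$ are at least $\sqrt3/2$. The
same is then true of $Q_Z^TQ_X$, which is the second inequality.

\paragraph{Size of one sample.}
The definition of $S$ gives $s\le4\alpha d^2\sqrt{\gm}\,|E_{ij}|$, and $\E E_{ij}^2=f/d^2$.
By (\ref{eq:basic}) we have $E=\Pi E+\Pi^\perp E\Pi_Z$, so
$|E_{ij}|\le(\|\Pi e_i\|+\|\Pi_Ze_j\|)\|E\|\le2\sqrt{\gm f}$. Therefore
\begin{equation}
s\le8\alpha d^2\gm\sqrt f,\qquad\E s^2\le16\alpha^2d^2\gm f.\label{eq:size}
\end{equation}
Since $K\ge d^2\gm\ge3$, condition (\ref{eq:step}) implies $s\le\frac14$ and $\alpha<1$.

\subsection{Function value convergence}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
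Expand $X_+X_+^T=(I-B)^TW(I-B)$ and use $WB=\Pi S$. This gives
$X_+X_+^T-M=E-L_f+N_f$ with
\[
L_f=\Pi S+S\Pi,\qquad N_f=B^T\Pi S .
\]
Here $\|L_f\|_F\le2s$ and $\|N_f\|_F\le2s^2$. By (\ref{eq:basic}), the columns of
$E\Pi^\perp$ lie in $\range(Z)$. Hence (\ref{eq:angle}) and the symmetry of $E$ give
\[
f=\|E\Pi\|_F^2+\|E\Pi^\perp\|_F^2
\le\|E\Pi\|_F^2+\tfrac43\|\Pi E\Pi^\perp\|_F^2\le\tfrac73\|\Pi E\|_F^2 .
\]
By (\ref{eq:mult}), $\E\inner E{L_f}=8\alpha\|\Pi E\|_F^2\ge2\alpha f$.
\end{proof}

\subsection{Coherence convergence}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Since $\|B\|\le2s\le\frac12$, the matrix $I-B$ has an inverse of norm at most $2$. So $X_+$
has rank $r$; let $\Pi_+$ be the orthogonal projector onto its range. By (\ref{eq:mult}),
$X_+^T(I-B)^{-1}\Pi^\perp=X^T\Pi^\perp=0$. Using $(I-B)^{-1}=I+B+(I-B)^{-1}B^2$, we obtain
\[
\Pi_+=\Pi_+\big[I-(I-B)^{-1}\Pi^\perp\big]=\Pi_+\,(\Pi-L_h+N_h),
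\]
where
\[
L_h=B\Pi^\perp,\qquad N_h=-(I-B)^{-1}B^2\Pi^\perp .
\]
Here $\|L_h\|_F\le2s$ and $\|N_h\|_F\le8s^2$. As $\|\Pi_+\|\le1$ and the columns of $\Pi-R$
have length at most $b$,
\[
\sqrt{g_k(X_+)}=\|\Pi_+e_k\|\le b+\|(R-L_h+N_h)e_k\| .
\]
Subtracting $b$, squaring the positive parts and summing over $k$ proves the bound on
$h(X_+)$.

For the drift, fix $k$ and put $p=\Pi e_k$, $u=W^\dagger p$ and $y=Mu$. Then $p-y=Eu$. Since
$\lambda_r(M)=1$ and $u\in\range(X)$, inequality (\ref{eq:angle}) gives
\[
\|p-y\|^2\le\tfrac14\|u\|^2\le\tfrac13\|\Pi_Zu\|^2\le\tfrac13\|y\|^2 .
\]
Expanding the left side yields the first inequality below. The second holds because
$y\in\range(Z)$ and $\frac32\|\Pi_Ze_k\|^2\le b^2$:
\[
2\inner yp\ge\tfrac23\|y\|^2+\|p\|^2,\qquad
2\inner y{e_k}=2\inner y{\Pi_Ze_k}\le\tfrac23\|y\|^2+b^2 .
\]
By (\ref{eq:mult}) and (\ref{eq:basic}),
$\E L_he_k=4\alpha W^\dagger E\Pi^\perp e_k=4\alpha W^\dagger M(p-e_k)$. Therefore
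\[
\E\inner{Re_k}{L_he_k}=4\alpha w_k\inner y{p-e_k}
\ge2\alpha w_k\big(\|p\|^2-b^2\big)\ge2\alpha\big[\|p\|-b\big]_+^2 .
\]
In the last step both sides vanish if $\|p\|\le b$, and otherwise their ratio is
$1+b/\|p\|$. Summing over $k$ gives $\E\inner R{L_h}\ge2\alpha h$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
If $\Phi=0$, then $E=0$ and $X_+=X$, so assume $\Phi>0$. We stack the two lemmas, with the
weights in (\ref{eq:phi}):
\[
V=\begin{bmatrix}E/\rho\\4R/\sqrt{\gm}\end{bmatrix},\quad
L=\begin{bmatrix}L_f/\rho\\4L_h/\sqrt{\gm}\end{bmatrix},\quad
N=\begin{bmatrix}N_f/\rho\\4N_h/\sqrt{\gm}\end{bmatrix},\quad
\omega=\sqrt{\frac1{\rho^2}+\frac{16}{\gm}} .
\]
Note that $\omega\ge\rho\omega\ge1$ and $K=d^2\gm\rho^2\omega^2$. We have
$\|V\|_F^2=\Phi\le1$, $\|L\|_F\le2\omega s$ and $\|N\|_F\le8\omega s^2\le2\omega s$. By
Lemmas~\ref{lem:f} and~\ref{lem:h}, $\E\inner VL\ge2\alpha\Phi$ and
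\[
\Phi(X_+)\le\|V-L+N\|_F^2\le\Phi-2\inner VL+2\|N\|_F+\|L-N\|_F^2
\le\Phi-2\inner VL+32\omega^2s^2 .
\]
In terms of $a=2\inner VL/\Phi$ and $\xi=4\omega s/\sqrt\Phi$, we thus have
\[
\Phi(X_+)/\Phi\le1-a+2\xi^2,\qquad|a|\le\xi,\qquad\E a\ge4\alpha .
\]
Since $f\le\rho^2\Phi$, the bounds (\ref{eq:size}) and (\ref{eq:step}) give
\[
\xi\le32\alpha d^2\gm\rho\omega\le32\alpha K\le\frac1{16m},\qquad
\E\xi^2\le256\alpha^2K\le\frac\alpha{2m} .
\]
So $x=m(2\xi^2-a)$ satisfies $|x|\le2m\xi\le1$, and
\[
\big(\Phi(X_+)/\Phi\big)^m\le e^x\le1+x+x^2\le1-ma+6m^2\xi^2 .
\]
The right side has mean at most $1-4m\alpha+3m\alpha=1-m\alpha$, which is at most
$(1-\alpha)^m$ by Bernoulli's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_t=[\Phi(X_t)/(1-\alpha)^t]^m$, and let $\tau$ be the first $t$ with $Y_t>1$, or
$\infty$ if there is none. For $t<\tau$ we have $\Phi(X_t)\le1$. So $X_{t+1}$ has rank $r$ by
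Lemma~\ref{lem:h}, and $\E[Y_{t+1}\mid X_0,\dots,X_t]\le Y_t$ by Lemma~\ref{lem:phi}. Thus
$Y_{\min\{t,\tau\}}$ is a well-defined nonnegative supermartingale. By Markov's inequality,
for every $t$,
\[
\Pr(\tau\le t)\le\E\,Y_{\min\{t,\tau\}}\le Y_0\le2^{-m}.
\]
Let $t\to\infty$. With probability at least $1-2^{-m}$ we have $\tau=\infty$, that is,
$\Phi(X_t)\le(1-\alpha)^t$ for all $t\ge0$. Both conclusions now follow from
(\ref{eq:level}).
\end{proof}

\end{document}
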